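\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal S}
\newcommand{\Lp}{\mathcal L_{2+}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{A short proof of the oracle property of penalized weighted GEEs under corrected regularity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Ma, Wang and Jiang proposed penalized weighted generalized estimating equations for high-dimensional longitudinal data with informative cluster size. They stated that the equations have a sparse, consistent and asymptotically normal solution. We show by example that their printed hypotheses are insufficient, and we give a short proof of corrected statements. The proof rests on one elementary maximal inequality, the Cauchy--Schwarz inequality and one application of Brouwer's theorem. Besides fixing the reading of several hypotheses, we add a moment condition at the true parameter, which cannot be omitted. For asymptotic normality we also assume a uniformly nonsingular score covariance, and either a slightly stronger growth restriction or a local moment bound on second derivatives. Both added moment bounds follow from the original hypotheses in linear, logistic and correctly specified Poisson regression. The original condition on sample eigenvalues is not needed.

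\medskip
\noindent{\bf Keywords:} Asymptotic normality, Fixed point, Informative cluster size, Model selection consistency, Weighted GEE

\section{Introduction}

Generalized estimating equations (GEEs; Liang and Zeger, 1986) fit a marginal regression to clustered data without a model for the joint distribution of a cluster. They can be biased when the size of a cluster carries information about its responses. Within-cluster resampling (Hoffman et al., 2001) and cluster weighting (Williamson et al., 2003) remove the bias by giving each cluster the same total weight. Ma, Wang and Jiang (2025a), henceforth MWJ, combined such weights with a working correlation matrix, random signs and a folded concave penalty. Their main result is the oracle property of this penalized weighted GEE (PWGEE), stated as a consistency theorem and a normality theorem. The number of covariates may grow exponentially in a power of the number of clusters.

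In this article we give a short proof of both conclusions. They cannot be proved literally as stated, because Example~\ref{ex1} satisfies the printed hypotheses and violates them. We therefore add a moment condition, (B1). For normality we also need a lower bound on the score covariance and a condition (B2), which asks for either a growth restriction or a local moment bound. Section~\ref{sec3} lists all differences from MWJ. Conditions (B1) and (B2) are automatic in linear, logistic and correctly specified Poisson regression. For an arbitrary link function we do not know whether (B2) can be removed.

Oracle properties for related problems are well studied. Fan and Lv (2011) treated penalized likelihood, and Wang et al.\ (2012) treated penalized GEEs. The usual plan, which we follow, is to solve the equations on the true support and then check the remaining coordinates. The use of Brouwer's theorem for likelihood equations goes back at least to Aitchison and Silvey (1958). Ravikumar et al.\ (2011) used it for support recovery, and our fixed-point step is close to Lemma~6.1 of van de Geer (2014). Loh and Wainwright (2017) showed that concave penalties can dispense with incoherence conditions. The closest general theory is that of Gauss and Nagler (2024). It covers many more estimating equations, under different hypotheses, by means of matrix concentration and entropy inequalities based on chaining. Our maximal inequality is an elementary relative, for finite classes, of the multiplier bounds of Mendelson (2016).

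Three observations shorten the argument. First, the weights make the population Jacobian a negative Gram matrix. The Cauchy--Schwarz inequality then controls its inactive rows by its active block, so we never invert a random matrix or need an eigenvalue condition on the sample design. Second, the tuning parameter of MWJ dominates $\log(p)/\sqrt n$. At this scale it is enough to evaluate a moment generating function at one fixed point, and the resulting lemma handles both the score and its Jacobian. Third, one fixed-point equation gives existence, the rate and the linear expansion. Normality then follows from the central limit theorem in fixed dimension. No matrix concentration, covering argument or Berry--Esseen bound is used. We use no lemma of MWJ. Our comparisons refer to their main text, as we have not seen their appendix.

Section~\ref{sec2} describes the estimator, and Section~\ref{sec3} gives the conditions and theorems. Section~\ref{sec4} contains two counterexamples and Section~\ref{sec5} a brief discussion. All proofs are in the Appendix.

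We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix. The letter $K$ denotes a constant that does not depend on $n$ and may change between occurrences. Moment bounds are uniform in all indices and all large $n$. A family of random variables \emph{is in $\Lp$} if its absolute moments of order $2+\delta$ are bounded for some $\delta>0$. By H\"older's inequality, this property survives multiplication by variables with bounded moments of every order.

\section{Methodology}\label{sec2}

\subsection{Problem Formulation}

We observe $n$ independent and identically distributed clusters, whose law may depend on $n$. Cluster $i$ consists of pairs $(X_{ik},Y_{ik})\in\mathbb R^p\times\mathbb R$, $k=1,\dots,M_i$, where $p=p_n$. Given $M_i$, these pairs have a common marginal law, which may depend on $M_i$. This is the setting implicit in Proposition~1 of MWJ. The model is
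\begin{equation}\label{model}
E(Y_{i1}\mid X_{i1})=\mu(X_{i1}^T\beta^*).
\end{equation}
The working variance function $\phi>0$ may be misspecified. We take $\mu\in C^3(\mathbb R)$ and $\phi\in C^2(\mathbb R)$, and put
\[
b=\mu'\phi^{-1/2},\qquad c=\phi^{-1/2},\qquad \psi(t,t',y)=b(t)c(t')\{y-\mu(t')\}.
\]
The values of $b,b',c,c',\mu$ at $X_{ik}^T\beta^*$ are written $b_{ik},b'_{ik},c_{ik},c'_{ik},\mu_{ik}$, and $\epsilon_{ik}=Y_{ik}-\mu_{ik}$. Variables with an index $k>M_i$ are taken to be zero.

The support of $\beta^*$ is $\cS=\{1,\dots,s\}$, where $1\le s=s_n<p$. We split $\beta=(\beta_1^T,\beta_2^T)^T$ accordingly. A subscript $\cS$ selects the first $s$ rows, and $x_{ik}=(X_{ik})_\cS$. The symbol $\nabla$ denotes differentiation with respect to $\beta_1$.

\subsection{Weighted Generalized Estimating Equations}

Let $(g_{i,kl})$ be the inverse of a prespecified working correlation matrix, determined by $M_i$. Let $B_{i,kl}$ be Rademacher signs, independent of the data and independent across clusters. The weights of MWJ are
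\[
w_{i,kk}=\frac{g_{i,kk}}{\sum_m g_{i,mm}},\qquad
w_{i,kl}=\frac{B_{i,kl}\,g_{i,kl}}{\sum_{m\ne m'}g_{i,mm'}}\quad(k\ne l),
\]
with the off-diagonal weights set to zero under working independence. Their estimating function is
\begin{equation}\label{eta}
Q_n(\beta)=\frac1n\sum_{i=1}^n\eta_i(\beta),\qquad
\eta_i(\beta)=\sum_{k,l=1}^{M_i}w_{i,kl}\,X_{ik}\,\psi(X_{ik}^T\beta,X_{il}^T\beta,Y_{il}).
\end{equation}
Since $c\mu'=b$,
\begin{equation}\label{grad}
\nabla\eta_i(\beta^*)=\sum_{k,l}w_{i,kl}X_{ik}
\bigl\{b'_{ik}c_{il}\epsilon_{il}\,x_{ik}+b_{ik}c'_{il}\epsilon_{il}\,x_{il}-b_{ik}b_{il}\,x_{il}\bigr\}^T .
\end{equation}
Define
\[
J=E\nabla\eta_i(\beta^*)\in\mathbb R^{p\times s},\qquad H=-J_\cS,\qquad
\Sigma=E\{\eta_{i\cS}(\beta^*)\eta_{i\cS}(\beta^*)^T\}.
\]

\begin{proposition}\label{prop1}
If the individual terms of $\eta_i(\beta^*)$ and of \eqref{grad} are integrable, then
\[
E\eta_i(\beta^*)=0,\qquad J=-E(b_{i1}^2X_{i1}x_{i1}^T),\qquad H=E(b_{i1}^2x_{i1}x_{i1}^T).
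\]
\end{proposition}

The first identity is the unbiasedness for which MWJ designed the weights. The other two give the Gram structure that we use.

\subsection{Penalized Weighted Generalized Estimating Equations}

Let $\rho_\lambda$ be the derivative of the penalty and $\lambda_n$ the tuning parameter. As in MWJ, $\hat\beta$ is an \emph{approximate solution} of the PWGEE if, for every $j$,
\begin{equation}\label{kkt}
Q_{nj}(\hat\beta)=\rho_{\lambda_n}(|\hat\beta_j|)\sgn(\hat\beta_j)\ \text{ if }\hat\beta_j\ne0,
\qquad
|Q_{nj}(\hat\beta)|\le\rho_{\lambda_n}(0+)\ \text{ if }\hat\beta_j=0.
\end{equation}

\section{Asymptotic Results}\label{sec3}

Put $r_n=\sqrt{s/n}$, $L_n=\sqrt{\log(n)\log(np)}$ and $d_n=\min_{j\le s}|\beta_j^*|/2$. Let
\[
\mathbb C_\tau=\{\beta:\|\beta_1-\beta_1^*\|_2\le\tau r_n,\ \beta_2=0\}.
\]
The conditions labelled A follow the numbering of MWJ. Those labelled B are ours.

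\begin{enumerate}
\item[(A1)] $\rho_\lambda$ is continuous, nonnegative and nonincreasing on $(0,\infty)$, and $\rho_\lambda(0+)=\rho_0\lambda$ for a constant $\rho_0>0$.
\item[(A2)] (i) $\lambda_{\min}(H)\ge c_1$ and $\lambda_{\max}(\Sigma)\le c_2$ for constants $c_1,c_2>0$. (ii) $b_{ik}c'_{il}$ and $b'_{ik}c_{il}$ are in $\Lp$.
\item[(A3)] For each fixed $\tau$, $\max_{j\le p}\sup_{\beta\in\mathbb C_\tau}\|\nabla^2Q_{nj}(\beta)\|_2=O_p(L_n)$.
\item[(A4)] (i) $E(e^{c_3|\epsilon_{ik}|}\mid X_{ik},M_i)\le c_4$ and $Ee^{c_3|X_{ik,j}|}\le c_4$ for constants $c_3,c_4>0$. (ii) $M_i\le M$ for a constant $M$. (iii) The weights $w_{i,kl}$ are bounded.
\item[(A5)] (i) $\max\{r_n,\log(p)/\sqrt n\}\ll\lambda_n\ll d_n$ and $\rho_{\lambda_n}(d_n)=O(n^{-1/2})$. (ii) $s^3=o(n)$ and $s^2L_n^2=o(n)$.
\item[(B1)] $b_{ik}c_{il}$ and $b_{ik}b_{il}$ are in $\Lp$.
\end{enumerate}

\noindent{\bf Discussion of the Conditions.}
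We have fixed the reading of the hypotheses of MWJ in four places.
\begin{itemize}
\item Their (A1) does not print monotonicity in the argument or $\rho_0>0$. Both belong to the class of Fan and Lv (2011) that they cite, and both are explicit in Ma et al.\ (2025b).
\item Their (A2) prints $b=\mu\phi^{-1/2}$. We use $b=\mu'\phi^{-1/2}$, the factor that occurs in the estimating function.
\item Their bound (8) is stated for ``some'' $\tau$. We take $\tau$ to be an arbitrary constant, since for bounded $s$ an asymptotically normal estimator leaves any one set $\mathbb C_\tau$ with positive limiting probability. So read, their (8) implies (A3).
\item Their (A4)(iii) bounds the eigenvalues of the working matrix, whereas we bound the weights. This is automatic when one working matrix is fixed for each cluster size, because the weights then take finitely many values.
\end{itemize}
We omit their sample eigenvalue condition (7) and their restriction $s\log^3(p)=o(n)$. Condition (B1) is a real addition. Four products occur in $\eta_i(\beta^*)$ and \eqref{grad}. Condition (A2)(ii) covers two of them, and (B1) asks the same of the other two.

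\begin{theorem}[Consistency]\label{th1}
Assume (A1)--(A5) and (B1). There is a random vector $\hat\beta=(\hat\beta_1^T,\hat\beta_2^T)^T$ which, with probability tending to one, satisfies \eqref{kkt}, $\hat\beta_2=0$ and $\sgn(\hat\beta_1)=\sgn(\beta_1^*)$. Moreover,
\[
\|\hat\beta_1-\beta_1^*\|_2=O_p(\sqrt{s/n}).
\]
\end{theorem}

For the limit law, let $C=(H^{-1}\Sigma H^{-1})^{1/2}$. Let $V_i(\tau)$ be the supremum, over $\beta\in\mathbb C_\tau$ and $k,l\le M_i$, of the absolute second-order partial derivatives of $\psi$ in $(t,t')$ at $(X_{ik}^T\beta,X_{il}^T\beta,Y_{il})$.

\begin{enumerate}
\item[(A6)] $\rho_{\lambda_n}(d_n)=o\{(sn)^{-1/2}\}$, $\ n^{-1/2}E\|C^{-1}H^{-1}\eta_{i\cS}(\beta^*)\|_2^3\to0$, and $\lambda_{\min}(\Sigma)\ge c_5$ for a constant $c_5>0$.
\item[(B2)] Either (a) $s^3L_n^2=o(n)$, or (b) $V_i(\tau)$ is in $\Lp$ for each fixed $\tau$.
\end{enumerate}

The third-moment condition of MWJ has an extra factor $s^{1/4}$, which we do not need. In discussing (A2) they describe $\Sigma$ as positive definite with bounded eigenvalues, but they display no lower bound. Example~\ref{ex2} shows that it cannot be left out.

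\begin{theorem}[Asymptotic normality]\label{th2}
Assume (A1)--(A6), (B1) and (B2). Let $q$ be fixed, and let $A_n$ be $q\times s$ matrices with $A_nA_n^T\to A$, where $A$ is positive definite. Then the solution in Theorem~\ref{th1} can be chosen so that
\[
\sqrt n\,A_nC^{-1}(\hat\beta_1-\beta_1^*)\overset{D}{\longrightarrow}N(0,A).
\]
\end{theorem}

In the standard models, the two added conditions cost nothing.

\begin{proposition}\label{prop2}
Assume (A2)(ii), (A4) and $s^3=o(n)$. Then (B1) and (B2)(b) hold in each of the following cases:
\begin{enumerate}
\item[(i)] $\mu(t)=t$ and $\phi$ is constant;
\item[(ii)] $\mu(t)=e^t/(1+e^t)$ and $\phi=\mu(1-\mu)$;
\item[(iii)] $\mu(t)=\phi(t)=e^t$, and either $\phi$ is the true variance function or $\mu_{ik}$ is in $\Lp$.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem1}
For a general link, (B1) and (B2)(b) follow from (A4) if $\mu'$, $\phi^{-1/2}$ and their first two derivatives are bounded by a constant at the points $X_{ik}^T\beta$, $\beta\in\mathbb C_\tau$. MWJ propose boundedness of this kind, in their display (10), to verify their own conditions.

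Their hypotheses also imply (B2)(a) in two ranges. One is $s=O(n^\alpha)$ with $\alpha<1/4$, because they assume $s\log^3(p)=o(n)$. The other is $\log p=O(n^\gamma)$ with $\gamma<1/7$. Indeed, the third moment in (A6) is at least $s^{3/2}$ by Jensen's inequality, so their version of (A6) forces $s^{7/2}=o(n)$.
\end{remark}

\begin{remark}
For SCAD (Fan and Li, 2001) and MCP (Zhang, 2010), $\lambda_n\ll d_n$ gives $\rho_{\lambda_n}(d_n)=0$ for large $n$. The vector $\hat\beta_1$ in Theorem~\ref{th1} then solves the unpenalized equations of the true model with probability tending to one. It is thus itself an oracle estimator.
\end{remark}

\section{Examples}\label{sec4}

In both examples $M_i=1$, $s=1$, $p=2$, $\beta^*=(1,0)^T$ and $\lambda_n=n^{-1/4}$. The second covariate is an independent random sign, and the errors are independent of the covariates. The working variance is misspecified, as MWJ allow. We write $\bar\epsilon$ for the average error.

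\begin{example}[Condition (B1) cannot be omitted]\label{ex1}
Take $\mu(t)=\phi(t)=e^t$, standard normal errors and the SCAD penalty. With $a_n=n^{-1/4}$ or $a_n=1$, let
\[
P(x_{i1}=2\log n)=n^{-2},\qquad P(x_{i1}=a_n)=1-n^{-2}.
\]
Here $\eta_i(\beta)=X_{i1}\{Y_{i1}-\exp(X_{i1}^T\beta)\}$, so $H=E(x_{i1}^2e^{x_{i1}})\ge4\log^2n$ and $\Sigma=Ex_{i1}^2\le2$. The two readings of $b$ coincide, and $b'c=-bc'=1/2$. Also $Ee^{|x_{i1}|}\le e+1$ and $E|x_{i1}\epsilon_{i1}|^3=O(\Sigma^{3/2})$.

With probability at least $1-1/n$, every $x_{i1}$ equals $a_n$. On this event the quantities in displays (7) and (8) of MWJ are $O(1)$, for every fixed $\tau$. Thus all their conditions (A1)--(A6) hold, as do our (A1)--(A5) and (B2).

Suppose that $\hat\beta$ satisfies \eqref{kkt} and $\hat\beta_2=0$ with probability tending to one, and that $\hat\beta_1\to1$ in probability. With probability tending to one the penalty derivative vanishes at $\hat\beta_1$, and $e^{a_n\hat\beta_1}=e^{a_n}+\bar\epsilon$. Hence
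\[
\sqrt n\,a_n(\hat\beta_1-1)=\sqrt n\log(1+e^{-a_n}\bar\epsilon),
\]
and the right side has a nondegenerate normal limit. For $a_n=n^{-1/4}$ this contradicts the rate in Theorem~\ref{th1}. For $a_n=1$ our (A6) holds too, but $C\to0$, so the conclusion of Theorem~\ref{th2} fails.
\end{example}

\begin{example}[The lower bound on $\Sigma$ cannot be omitted]\label{ex2}
Take $\mu(t)=t$, $\phi=1$, $x_{i1}=1$, errors $N(0,e^{-2n})$ and $\rho_\lambda(t)=\lambda e^{-t/\lambda}$. All conditions hold except $\lambda_{\min}(\Sigma)\ge c_5$, and $C=e^{-n}$. A consistent solution with $\hat\beta_2=0$ satisfies $\hat\beta_1-1=\bar\epsilon-\lambda_ne^{-\hat\beta_1/\lambda_n}$. Therefore $\sqrt n\,C^{-1}(\hat\beta_1-1)\to-\infty$ in probability.
\end{example}

\section{Discussions}\label{sec5}

Informative cluster size enters the proof only through Proposition~\ref{prop1}. The rest is an argument about averages of independent vectors. Like the statements of MWJ, our theorems assert that a good solution exists, and they do not show that a particular algorithm finds it. Condition (B1) and the lower bound on $\Sigma$ cannot simply be dropped. We have no such example for (B2). Whether it is needed remains open for links outside Proposition~\ref{prop2} and dimensions outside the ranges of Remark~\ref{rem1}.

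\section*{Appendix}

We use two classical theorems. Brouwer's theorem says that a continuous map of a nonempty compact convex subset of $\mathbb R^s$ into itself has a fixed point. Lyapunov's theorem says that sums of independent centered vectors in $\mathbb R^q$ converge in law to $N(0,A)$ if their covariances tend to $A$ and the third absolute moments of the summands add up to $o(1)$.

Put
\begin{gather*}
U_{ij}=\max_k|X_{ik,j}|,\qquad N_i=\Bigl(s^{-1}\sum_{m\le s}U_{im}^2\Bigr)^{1/2},\\
Z_i=\sum_{k,l}|w_{i,kl}|\bigl\{(|b_{ik}c_{il}|+|b'_{ik}c_{il}|+|b_{ik}c'_{il}|)\,|\epsilon_{il}|+|b_{ik}b_{il}|\bigr\}.
\end{gather*}
By (A4), $Ee^{c_3U_{ij}}\le Mc_4$. So $U_{ij}$, and by Jensen's inequality $N_i$, have bounded moments of every order. By (A2)(ii), (A4) and (B1), both $Z_i$ and $Z_iN_i$ are in $\Lp$. For $j\le p$ and $m\le s$, \eqref{eta} and \eqref{grad} give
\begin{equation}\label{env}
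|\eta_{ij}(\beta^*)|\le Z_iU_{ij},\qquad
|\partial_m\eta_{ij}(\beta^*)|\le Z_iU_{ij}U_{im}\le\sqrt s\,Z_iN_iU_{ij}.
\end{equation}
These bounds hold term by term, so Proposition~\ref{prop1} applies under the hypotheses of the theorems.

\begin{proof}[Proof of Proposition~\ref{prop1}]
In \eqref{eta} and \eqref{grad}, the terms with $k\ne l$ have mean zero because of the independent signs. Given $M_i$, the weights $w_{i,kk}$ are constants that sum to one, and the expressions they multiply have a common mean. Each expectation therefore equals that of the unweighted term with $k=l=1$. By \eqref{model}, the parts containing $\epsilon_{i1}$ have mean zero.
\end{proof}

\begin{lemma}\label{lem1}
Let $(W_i,(T_{ij},\xi_{ij})_{j\le\ell})$, $i=1,\dots,n$, be independent and identically distributed, with $W_i,T_{ij}\ge0$ and $|\xi_{ij}|\le W_iT_{ij}$. Suppose that $EW_i^{2+\delta}\le K$ and $Ee^{aT_{ij}}\le K$ for fixed $a,\delta,K>0$. Then, for any $\ell=\ell_n$,
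\[
\max_{j\le\ell}\Bigl|\frac1n\sum_{i=1}^n(\xi_{ij}-E\xi_{ij})\Bigr|=O_p\Bigl(\frac{\log(2\ell)}{\sqrt n}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $2t=a\delta/(2+\delta)$. H\"older's inequality gives $E(W_i^2e^{2tT_{ij}})\le K$. Put
\[
\zeta_{ij}=t\xi_{ij}\mathbb I(W_i\le\sqrt n)/\sqrt n,\qquad \nu_j=tE\xi_{ij}/\sqrt n.
\]
Since $|\zeta_{ij}|\le tT_{ij}\min(1,W_i/\sqrt n)$ and $\mathbb I(W_i>\sqrt n)\le W_i/\sqrt n$,
\[
\tfrac12E(\zeta_{ij}^2e^{|\zeta_{ij}|})\le E(W_i^2e^{2tT_{ij}})/n\le K/n,\qquad
|E\zeta_{ij}-\nu_j|\le E(W_i^2\,tT_{ij})/n\le K/n.
\]
The inequality $e^x\le1+x+x^2e^{|x|}/2$ now gives $Ee^{\pm(\zeta_{ij}-\nu_j)}\le e^{2K/n}$. By independence, Markov's inequality and a union bound,
\[
P\Bigl\{\max_{j\le\ell}\Bigl|\sum_i(\zeta_{ij}-\nu_j)\Bigr|>\log(2\ell)+x\Bigr\}\le e^{2K-x}.
\]
These sums equal $tn^{-1/2}\sum_i(\xi_{ij}-E\xi_{ij})$ unless $\max_iW_i>\sqrt n$, an event of probability at most $Kn^{-\delta/2}$.
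\end{proof}

For $u\in\mathbb R^s$, let $Q(u)$ be the value of $Q_n$ at $\beta_1=\beta_1^*+u$, $\beta_2=0$. Put $D=\nabla Q(0)-J$, and define the Taylor remainder $R$ by
\begin{equation}\label{dec}
Q(u)=Q(0)+Ju+Du+R(u).
\end{equation}

\begin{lemma}\label{lem2}
Assume (A2)--(A5) and (B1). Fix $\tau$, and take suprema over $\|u\|_2\le\tau r_n$. Then
\begin{enumerate}
\item[(i)] $E\|Q_\cS(0)\|_2^2\le c_2r_n^2$, $\ \|D_\cS\|_2=O_p(s/\sqrt n)$, and $\sup\|R_\cS(u)\|_2=O_p(L_ns^{3/2}/n)$;
\item[(ii)] $\sup|Q(u)-Ju|_\infty=O_p\{\log(p)/\sqrt n\}$;
\item[(iii)] $|Ju|_\infty\le K\|Hu\|_2$ for all $u\in\mathbb R^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The score is centered, so $E\|Q_\cS(0)\|_2^2=\tr(\Sigma)/n$. By \eqref{env}, each of the $s^2$ centered entries of $D_\cS$ has variance $O(1/n)$, which bounds its Frobenius norm. Taylor's theorem and (A3) give $\sup|R(u)|_\infty=O_p(L_ns/n)$, and $\|R_\cS\|_2\le\sqrt s\,|R|_\infty$.

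(ii) Using \eqref{env}, apply Lemma~\ref{lem1} to the $p$ variables $\eta_{ij}(\beta^*)$ with $W_i=Z_i$, and to the $ps$ variables $\partial_m\eta_{ij}(\beta^*)/\sqrt s$ with $W_i=Z_iN_i$. This gives
\[
|Q(0)|_\infty+|D|_\infty/\sqrt s=O_p\{\log(p)/\sqrt n\}.
\]
Now $|Du|_\infty\le|D|_\infty\sqrt s\,\tau r_n=\tau(s^3/n)^{1/2}|D|_\infty/\sqrt s$. By (A5)(ii), $s^3/n\to0$ and $L_ns/n=o(n^{-1/2})$. The claim follows from \eqref{dec}.

(iii) By Proposition~\ref{prop1} and the Cauchy--Schwarz inequality,
\[
(Ju)_j^2\le E(b_{i1}^2X_{i1,j}^2)\,u^THu\le K\|Hu\|_2^2/c_1,
\]
where the expectation is bounded by (B1) and (A4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
On the cube $|u|_\infty\le d_n$, each $\beta_j^*+u_j$, $j\le s$, has the sign of $\beta_j^*$ and modulus at least $d_n$. There the map $v$ with coordinates $v_j(u)=\rho_{\lambda_n}(|\beta_j^*+u_j|)\sgn(\beta_j^*)$ is continuous. By (A1) and (A5),
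\[
\|v(u)\|_2\le\sqrt s\,\rho_{\lambda_n}(d_n)\le K_0r_n
\]
for a constant $K_0$. The first $s$ equations in \eqref{kkt} read $Q_\cS(u)=v(u)$. By \eqref{dec}, they are equivalent to
\begin{equation}\label{fix}
Hu=F(u),\qquad\text{where } F(u)=Q_\cS(0)+D_\cS u+R_\cS(u)-v(u).
\end{equation}

Fix $\tau>2K_0$. The ellipsoid $\mathcal E_\tau=\{u:\|Hu\|_2\le\tau r_n\}$ lies in the ball of radius $\tau r_n/c_1$, and hence in the cube for large $n$. Lemma~\ref{lem2}(i) and (A5)(ii) give
\[
\sup_{u\in\mathcal E_\tau}\|F(u)\|_2\le\|Q_\cS(0)\|_2+K_0r_n+o_p(r_n).
\]
By Chebyshev's inequality, this is at most $\tau r_n$ with probability at least $1-4c_2/\tau^2-o(1)$. On that event $H^{-1}F$ maps $\mathcal E_\tau$ into itself, so \eqref{fix} has a root in $\mathcal E_\tau$ by Brouwer's theorem.

Let $\hat u$ minimize $\|Hu\|_2$ over the compact set of roots in the cube. Break ties lexicographically, and put $\hat u=0$ if there is no root. This choice does not involve $\tau$. Since $\tau$ can be arbitrarily large, $\hat u$ is a root with probability tending to one, and
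\[
c_1\|\hat u\|_2\le\|H\hat u\|_2=O_p(r_n).
\]
In particular, bounds in probability that hold on $\|u\|_2\le\tau r_n$ for every fixed $\tau$ also hold at $\hat u$. Thus Lemma~\ref{lem2}(ii), (iii) and (A5)(i) give
\[
|Q(\hat u)|_\infty\le K\|H\hat u\|_2+O_p\{\log(p)/\sqrt n\}=o_p(\lambda_n).
\]
Since $\rho_{\lambda_n}(0+)=\rho_0\lambda_n$, the vector with $\hat\beta_1=\beta_1^*+\hat u$ and $\hat\beta_2=0$ also satisfies the inequalities in \eqref{kkt}, with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Take $\hat u$ as above, and let $\bar u=H^{-1}Q_\cS(0)$ and $h=H(\hat u-\bar u)$. By \eqref{fix}, with probability tending to one, $h=D_\cS\hat u+R_\cS(\hat u)-v(\hat u)$. Here $\|D_\cS\hat u\|_2=O_p(s^{3/2}/n)=o_p(n^{-1/2})$, and $\|v(\hat u)\|_2=o(n^{-1/2})$ by (A6). Hence
\begin{equation}\label{h}
\|h\|_2\le\|R_\cS(\hat u)\|_2+o_p(n^{-1/2}).
\end{equation}
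We claim that $\|h\|_2=o_p(n^{-1/2})$. Under (B2)(a), this is immediate from Lemma~\ref{lem2}(i).

Under (B2)(b), we first move the remainder from $\hat u$ to $\bar u$. Both have norm $O_p(r_n)$, so by (A3) each $\nabla R_j=\nabla Q_j-\nabla Q_j(0)$ has norm $O_p(L_nr_n)$ on the segment between them, uniformly in $j$. By (A5)(ii),
\begin{equation}\label{lip}
\|R_\cS(\hat u)-R_\cS(\bar u)\|_2\le O_p(\sqrt s\,L_nr_n)\,\|h\|_2/c_1=o_p(1)\,\|h\|_2 .
\end{equation}
Next apply Taylor's theorem to $\psi$ in \eqref{eta}, and use $\|x_{ik}\|_2\le\sqrt s\,N_i$. For $\|u\|_2\le\tau r_n$ this gives
\[
\|R_\cS(u)\|_2\le K\sqrt s\;u^T\hat\Gamma u,\qquad
\hat\Gamma=\frac1n\sum_{i=1}^nV_i(\tau)N_i\sum_kx_{ik}x_{ik}^T .
\]
The summands of $\hat\Gamma$ are positive semidefinite, and their entries have bounded second moments. So $\Gamma=E\hat\Gamma$ has trace $O(s)$, and $\|\hat\Gamma-\Gamma\|_2=O_p(s/\sqrt n)=o_p(1)$, just as for $D_\cS$. Since $E(\bar u\bar u^T)=C^2/n$ and $\|C^2\|_2\le c_2/c_1^2$, we have $E(\bar u^T\Gamma\bar u)=O(s/n)$. Therefore $\bar u^T\hat\Gamma\bar u=O_p(s/n)$. As $\tau$ is arbitrary,
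\[
\|R_\cS(\bar u)\|_2=O_p(s^{3/2}/n)=o_p(n^{-1/2}).
\]
With \eqref{h} and \eqref{lip}, this proves the claim.

Finally, let $G=C^{-1}H^{-1}$. Then $G\Sigma G^T=I$, so $\|G\|_2^2\le1/c_5$. We have
\[
\sqrt n\,A_nC^{-1}\hat u=n^{-1/2}\sum_{i=1}^nA_nG\,\eta_{i\cS}(\beta^*)+\sqrt n\,A_nGh .
\]
The last term is $o_p(1)$, because $\|A_n\|_2=O(1)$. The first term is a sum of independent centered vectors, with covariance $A_nA_n^T\to A$. Their third absolute moments add up to at most $\|A_n\|_2^3\,n^{-1/2}E\|G\eta_{i\cS}(\beta^*)\|_2^3$, which tends to zero by (A6). Lyapunov's theorem completes the proof.
\end{proof}

The remaining argument is not used in the proofs of the theorems.

\begin{proof}[Proof of Proposition~\ref{prop2}]
In case (i), $b$ and $c$ are constant and $V_i(\tau)=0$.

In case (ii), $c(t)=2\cosh(t/2)\le2+2|c'(t)|$ and $b=1/c\le1/2$. Thus $b_{ik}c_{il}\le1+2|b_{ik}c'_{il}|$, and (B1) holds.

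In case (iii), $b_{ik}c_{il}=2b'_{ik}c_{il}$ and $b_{ik}b_{il}\le(\mu_{ik}+\mu_{il})/2$. If $\phi$ is the true variance function, then $\mu_{i1}=E(\epsilon_{i1}^2\mid X_{i1})\le2c_4/c_3^2$ almost surely. The same bound holds for every $\mu_{ik}$, since the observations have a common law given $M_i$. So (B1) holds under either alternative.

In cases (ii) and (iii) we have $|b'|,|b''|\le b$, $\ |c'|,|c''|\le c$ and $|\mu''|\le\mu'$. Hence each second-order partial derivative of $\psi$ in $(t,t')$ is bounded in modulus by $b(t)c(t')\{|y-\mu(t')|+3\mu'(t')\}$. Moreover, shifting the argument by $z$ changes $b$, $c$ and $\mu'$ by a factor of at most $e^{|z|}$. On $\mathbb C_\tau$ the shifts are at most
\[
\Delta_i=\tau(s^3/n)^{1/2}\,s^{-1}\sum_{m\le s}U_{im}.
\]
It follows that
\[
V_i(\tau)\le4e^{4\Delta_i}\max_{k,l}\,(b_{ik}c_{il}|\epsilon_{il}|+b_{ik}b_{il}).
\]
For each fixed $\kappa>0$, Jensen's inequality and $s^3=o(n)$ give $Ee^{\kappa\Delta_i}\le Mc_4$ for large $n$. Thus $V_i(\tau)$ is in $\Lp$.
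\end{proof}

\end{document}
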